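# THE STOCHASTIC JOINT REPLENISHMENT PROBLEM WITH SUBMODULAR SETUP COSTS: A CONSTANT-FACTOR GUARANTEE FOR INDEPENDENT DEMANDS

Claude

*Autonomous unpublished manuscript*

We study a continuous review system in which the setup cost of an order is an arbitrary monotone submodular function of the items ordered. The items face independent demand processes with stationary, independent, nonnegative increments and finite means. Lead times are fixed, and holding and backlogging costs are linear. We introduce *ladder policies*, in which each item is reviewed at several power-of-two intervals and has one reorder point for each interval. The best ladder policy is shown to come within an absolute constant factor of the minimum average cost over all nonanticipating strategies. The factor is very large, but it does not depend on the number of items, the cost structure, the demand distributions, the lead times, or the ratios of backlogging to holding costs. For finite demand variances, a randomized two-stage algorithm finds such a policy with polynomially many operations and evaluations of setup costs and single-item quantities. We also show that no fixed number of review intervals per item gives a constant factor.

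---

When demands occur at constant rates, economies of scale in ordering can be captured almost completely by a simple rule. Federgruen and Zheng (1992) showed this for every monotone submodular setup cost. They allocate the joint cost to the items, solve the resulting single-item problems, and round the reorder intervals to powers of two. The outcome is within 2% of optimal, and each item needs only a common clock to coordinate with the others.

It is not evident that anything similar holds under random demands. An optimal strategy observes all inventories, and may use an emergency order for one item to replenish others cheaply. Moreover, the right charge for an order now depends on its urgency. An item that can wait a month shares its setup with many others, while one that must be replenished within the hour may bear the setup alone.

We show that a common clock still suffices, up to a constant factor, if each item distinguishes several degrees of urgency. The *deficit* of an item is the amount by which its inventory position falls short of its order-up-to level.

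**Ladder Policies.** Each item has an order-up-to level, review intervals $v_0>v_1>\dots>v_m$ that are powers of two, and thresholds $0=s_0\le s_1\le\dots\le s_m$. At every multiple of $v_j$, the item is ordered up to its level if its deficit exceeds $s_j$. All parameters, including $m$, are item specific.

With $m=0$ this is the usual power-of-two policy.

Our main contribution is that, for independent demands and linear holding and backlogging costs, some ladder policy is within an absolute constant factor of optimal. The constant produced by the proof is enormous and we have not tried to reduce it. The result is therefore structural, and is not a numerical counterpart of the 2% bound.

The second contribution is a convex program from which such a policy can be computed. It also yields a cost allocation, in which the charge to an item depends on how often and how quickly it is served. The third is a family of examples in which both fixed allocations and policies with a bounded number of review intervals are off by a power of the number of items.

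Section 1 gives the model, a mathematical program, and the main theorem. Section 2 converts feasible solutions of the program into policies. Section 3 converts arbitrary strategies into feasible solutions. Section 4 gives the algorithm, and Section 5 the examples.

We end the introduction with the related literature. The deterministic theory is due to Jackson, Maxwell and Muckstadt (1985) and Roundy (1985), and for submodular costs to Queyranne (1985) and Federgruen and Zheng. Cheung et al. (2016) treat submodular costs with known, time-varying demands. For that model Bosman and Olver (2020) obtain a doubly logarithmic factor.

Work on random demands mostly assumes one major setup cost plus item specific ones. It includes can-order policies (Balintfy 1964; Federgruen, Groenevelt and Tijms 1984), the allocation bound of Atkins and Iyogun (1988), and the periodic $(s,S)$ policies of Viswanathan (1997), which ladder policies extend. Ata, van Eekelen and Zhong (2025) review these heuristics and give a numerical method. For one-warehouse systems, Chu and Shen (2010) analyze power-of-two policies within a restricted class. Hu (2026) proves constant factors against all strategies for such systems, with separable setup costs and conditions on the cost parameters.

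The closest guarantees for richer joint costs concern aggregation problems, in which no stock is held. Mari et al. (2024) obtain a constant factor for tree costs and Poisson requests, and Lu, Ren and Liu (2026) study coverage costs. We know of no earlier absolute constant for general submodular setup costs with unrestricted holding and backlogging rates.

Several of our tools are borrowed. We use the greedy description of polymatroids (Edmonds 1970). The Poisson extension of a submodular function, and its comparison with correlated distributions, come from Calinescu et al. (2007); see also Agrawal et al. (2012). Pricing an item against independent samples of the others is in the spirit of Gupta et al. (2004).

## 1. THE STOCHASTIC MODEL: A MATHEMATICAL PROGRAM FOR LADDER POLICIES

Let $N=\{1,\dots,n\}$. Ordering the set $U\subseteq N$ costs $K(U)$, where $K$ is nondecreasing and submodular, $K(\emptyset)=0$ and $K(\{i\})>0$. Write $K(i\mid U)=K(U\cup\{i\})-K(U)$.

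The cumulative demand $D_i(t)$ is a nondecreasing Lévy process with mean rate $\mu_i\in(0,\infty)$. This includes constant rates and compound Poisson demands. The $n$ processes are independent. Item $i$ has lead time $L_i\ge0$, holding cost rate $h_i>0$ and backlogging cost rate $p_i>0$.

Let $y_i(t)$ be the inventory position after the demands and orders at time $t$. With the usual shift by one lead time, costs accrue at rate $H_i(y_i(t))+B_i(y_i(t))$, where
$$H_i(y)=h_iE(y-D_i(L_i))^+,\qquad B_i(y)=p_iE(D_i(L_i)-y)^+ .$$

A strategy $\pi$ starts from given positions and places finitely many orders in each bounded interval. It may randomize and use the whole history, but future demand increments must be independent of its past. Let $C(\pi)$ be the upper limit of its expected cost per unit time, and let $C^*=\inf_\pi C(\pi)$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

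**Theorem 1.** (Main Theorem) *There is an absolute constant $\gamma$ such that every instance of this model has a ladder policy of cost at most $\gamma C^*$.*

The proof is completed in Section 3. We first note that
$$C^*\ge c_0:=\tfrac13E\min\{K(\{1\}),\ \min(h_1,p_1)D_1(1)\}>0. \tag{1}$$
Indeed, $H_1(y)+B_1(y)\ge\min(h_1,p_1)|y-\mu_1L_1|$. If item 1 is not ordered in an interval of length 3, its positions in the first and last thirds differ by at least the demand in the middle third.

Linear costs also allow us to stretch inventory levels at a bounded price.

**Lemma 1.** *Let $\bar y$ be a median of $D_i(L_i)$, let $\beta\ge1$, and put $y'=\bar y+\beta(y-\bar y)$. Then $H_i(y')\le2\beta H_i(y)$ and $B_i(y')\le2\beta B_i(y)$.*

**Proof.** If $y\le\bar y$, then $H_i(y')\le H_i(y)$. Otherwise $H_i(y)\ge h_i(y-\bar y)/2$ and $H_i(y')\le H_i(y)+(\beta-1)h_i(y-\bar y)$. The argument for $B_i$ is symmetric. ∎

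We call the map $y\mapsto y'$ *dilation by $\beta$*.

Define the demand quantiles
$$d_i(w,u)=\max\{y:\Pr(D_i(2w)\ge y)\ge u\},\qquad 0<u\le 1 .$$
Fix a tolerance $\delta\in(0,c_0]$. Choose powers of two $w_{\min}\le w_{\max}$ and $P_{\min}\le1/8$ such that
$$\frac{K(N)}{w_{\max}}\le\delta,\qquad \sum_ip_i\mu_iw_{\min}\le\delta,\qquad \sum_ip_i\int_0^{P_{\min}}d_i(w_{\max},u)\,du\le\delta. \tag{2}$$
Let $\mathcal W$ and $\mathcal P$ be the sets of powers of two in $[w_{\min},w_{\max}]$ and $[P_{\min},1/8]$.

**Setup costs.** For $x\in\mathbb R^N_+$, let $R(x)$ contain each item $i$ independently with probability $1-e^{-x_i}$. Put $F(x)=EK(R(x))$.

A *profile* is a nondecreasing map $r:\mathcal W\to\mathbb R_+^N$, with the convention $r(w_{\min}/2)=0$. One should think of $r_i(w)$ as the rate at which item $i$ may place orders through reviews of interval at most $w$. The cost of a profile is
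$$\Phi(r)=\sum_{w\in\mathcal W}\frac1wF\big(wr(w)-wr(w/2)\big).$$
We also use the variant
$$A(r)=\sum_{w\in\mathcal W}\frac1w\Big[F\big(wr(w)\big)-F\big(wr(w/2)\big)\Big].$$
These definitions, and the next lemma, apply to any grid $\{\omega,2\omega,\dots,2^m\omega\}$ in place of $\mathcal W$. The lemma is proved in Appendix A.

**Lemma 2.**

a. *$\nabla F$ is nonnegative and nonincreasing. If a random set $U$ has $\Pr(i\in U)\le x_i$ for all $i$, then $EK(U)\le2F(x)$.*

b. *$A$ is nondecreasing in $r$, and $A(r)\le\Phi(r)\le3A(r)$.*

c. *$\Phi(r+r')\le\Phi(r)+\Phi(r')$. For $c\ge1$, $\Phi(cr)\le c\,\Phi(r)$, and $r'\le cr$ implies $\Phi(r')\le3c\,\Phi(r)$.*

**Inventory costs.** Put $\sigma_k=2^{-\lceil k/2\rceil}$. A *surge* is a possibly empty sequence of steps $(w_1,u_1),\dots,(w_l,u_l)$, where $w_1>\dots>w_l$ lie in $\mathcal W$ and $u_k\le\sigma_k$ is a power of two. Its *size* for item $i$ is $\sum_kd_i(w_k,u_k)$. The *weight* of step $k$ is
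$$Q_k=u_k\,(u_1\cdots u_{k-1})^{1/2}.$$
A *$P$-surge* has $Q_k\ge P$ for all $k$. A surge *escapes* $r_i$ if $Q_k\ge w_kr_i(w_k)$ for all $k$. Deleting steps preserves both properties.

A surge describes large demands in successively shorter intervals. It escapes when each stage is too likely for the profile to pay for a timely response. Such demand must be absorbed by stock or backlog, which suggests the following program.

**Problem SJP**
$$V^*=\inf\ \Phi(r)+\sum_{i\in N}\Big[H_i(S_i)+\sum_{P\in\mathcal P}P\,B_i(b_{iP})\Big]$$
subject to: for all $i\in N$ and $P\in\mathcal P$, every $P$-surge that escapes $r_i$ has size at most $S_i-b_{iP}$.

A feasible triple $(r,S,b)$ is called a *plan*. The empty surge gives $b_{iP}\le S_i$.

## 2. FROM A PLAN TO A POLICY: THE CHOICE OF REORDER POINTS

We begin with a single item and omit its index. Suppose we are given lengths $w_1,\dots,w_m$ with $w_{j+1}\le w_j/2$, and powers of two $1/2\ge\kappa_1>\dots>\kappa_m$, called *caps*.

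A *chain* consists of stages $j_1<\dots<j_l$ and powers of two $u_k\le\sigma_{j_k}$, such that $u_k(u_1\cdots u_{k-1})^{1/2}\ge\kappa_{j_k}$ for every $k$. Its size is $\sum_kd(w_{j_k},u_k)$. There are finitely many chains. Let $\xi_j^*$ be a largest chain that uses only stages up to $j$, and put
$$\Gamma_j=\sum_{j'\le j}d(w_{j'},\sigma_{j'}),\qquad s_j=\Gamma_j+\operatorname{size}(\xi^*_j). \tag{3}$$

**Lemma 3.** *Let $Z_j$ be independent and distributed as $D(2w_j)$. Put $Y_0=0$ and $Y_j=\min(Y_{j-1}+Z_j,s_j)$. There is an absolute constant $c_1\ge4$ such that*
$$\Pr(Y_{j-1}+Z_j>s_j)\le c_1\kappa_j,\qquad j=1,\dots,m .$$

**Proof.** Write $Z_j=d(w_j,U_j)$ with independent uniform $U_j$. We construct random chains $\xi_j$, starting with the empty chain.

If $U_j\ge\sigma_j$, let $\xi_j=\xi_{j-1}$. Otherwise, let $u$ be the power of two with $u\le U_j<2u$, and append $(j,u)$ if the result is a chain. If it is not, we say that stage $j$ *overflows*, and set $\xi_j=\xi_j^*$.

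By induction $Y_j\le\Gamma_j+\operatorname{size}(\xi_j)$, and $Y_{j-1}+Z_j\le s_j$ unless stage $j$ overflows.

Let $\Pi(\xi)$ be the product of the $u$-values of $\xi$, and let $\Psi_j=E\,\Pi(\xi_j)^{-1/2}$. An overflow requires $U_j<2\kappa_j\Pi(\xi_{j-1})^{-1/2}$. Its probability is therefore at most $2\kappa_j\Psi_{j-1}$.

If the last step of $\xi_j^*$ is $(j',u)$, the chain condition gives $\Pi(\xi_j^*)^{-1/2}\le u^{1/2}/\kappa_{j'}$. Hence
$$\kappa_j\Pi(\xi_j^*)^{-1/2}\le2^{j'-j}2^{-j'/4}\le2^{-j/4}.$$
The same final bound holds if $\xi_j^*$ is empty. Each value $u$ is drawn with probability at most $u$, so
$$\Psi_j\le\Psi_{j-1}\Big(1+\sum_{u\le\sigma_j}u^{1/2}+2\cdot2^{-j/4}\Big)\le\Psi_{j-1}\big(1+6\cdot2^{-j/4}\big).$$
The product of these factors converges. ∎

**Theorem 2.** *Every plan of value $V$ yields a ladder policy of cost $\lesssim V+\delta$.*

**Proof.** Round each positive $r_i(w)$ up to a power of two. This preserves feasibility and multiplies $\Phi$ by at most 6.

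*The policy.* Fix an item, and put $\alpha=1/(2c_1)\le1/8$. Let $v_0$ be the smallest $w\in\mathcal W$ with $wr(w)>\alpha$. If there is none, let $v_0=w_{\max}$. Given $v_{j-1}$, put
$$w_j=v_{j-1}/2,\qquad \kappa_j=w_jr(w_j).$$
If $\kappa_j>0$, let $v_j$ be the smallest $w\in\mathcal W$ with $r(w)=r(w_j)$. If $\kappa_j=0$, stop with $m=j-1$. Then $\alpha\ge\kappa_1>\dots>\kappa_m>\kappa_{m+1}=0$, and $r(v_{j+1})\le r(v_j)/2$ for $1\le j<m$.

Use the thresholds (3). Let $S'$ and $b'_P$ be the dilations of $S$ and $b_P$ by 11, and use $S'$ as the order-up-to level.

Let $X(t)=(S'-y(t))^+$. This deficit is at most the deficit at the last multiple of $v_{j-1}$ plus the demand since then. By induction on $j$, it is stochastically at most $Y_j$ at multiples of $v_j$. At every time, and for every $j\le m+1$, it is stochastically at most $Y_{j-1}+Z_j$.

*Setup costs.* An order has level $j$ if $v_j$ is the longest of the item's review intervals that divides its epoch. For $j\ge1$, such an order requires a deficit above $s_j$.

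Between consecutive multiples of $v_{j-1}$, a level $j$ order thus occurs with probability at most $c_1\kappa_j\le1/2$. After each one, another occurs with conditional probability at most $\Pr(Z_j>s_j)\le1/2$. Level $j$ orders therefore have rate at most
$$2c_1\kappa_j/v_{j-1}=c_1r(v_j).$$

Level 0 orders have rate at most $1/v_0\le r(v_0)/\alpha$, except for the items that received $v_0=w_{\max}$ by default. The level 0 orders of all those items together cost at most $K(N)/w_{\max}\le\delta$ per unit time, and we set them aside.

Let $f_i(w)$ be the rate bound just obtained for item $i$ and interval $w$, with $f_i(w)=0$ for unused intervals. The profile $r'(w)=\sum_{w'\le w}f(w')$ satisfies $r'\le4c_1r$. At a multiple of $w$ chosen at random from a whole number of cycles of length $w_{\max}$, item $i$ places an order of the corresponding level with probability at most $wf_i(w)$. By subadditivity of $K$ and Lemma 2, these orders cost at most $2\Phi(r')\lesssim\Phi(r)$ per unit time.

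*Inventory costs.* We claim that at every multiple $t$ of $w_{\min}$,
$$\Pr\big(X(t)>11(S-b_P)\big)\le c_1P,\qquad P\in\mathcal P. \tag{4}$$
Let $j$ be the first index with $\kappa_j\le P$, and suppose first that $w_j\in\mathcal W$. Apply Lemma 3 with caps $\kappa_1,\dots,\kappa_{j-1},P$. This leaves $s_1,\dots,s_{j-1}$ unchanged.

Every chain for these caps defines a $P$-surge that escapes $r$. The one-step surge $(w_1,1/8)$ is also such a surge. Since $\Gamma_j\le10\,d(w_1,1/8)$ by Lemma B1, the last threshold is at most $11(S-b_P)$. This gives (4).

If $w_j\notin\mathcal W$, then $v_{j-1}=w_{\min}$ and $X(t)\le s_{j-1}$. The same argument shows that $s_{j-1}\le11(S-b_P)$, and (4) holds again.

Now compute $EB(S'-X(t))$ by integrating over the upper $u$-quantiles of $X(t)$. For $c_1P<u\le2c_1P$, the integrand is at most $B(b'_P)$, by (4). For $u\le c_1P_{\min}$ it is at most $B(b'_{P_{\min}})+p\,d(w_{\max},u)$. These ranges cover $(0,1]$, so
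$$EB(y(t))\le2c_1\sum_PP\,B(b'_P)+c_1p\int_0^{P_{\min}}d(w_{\max},u)\,du .$$
Between multiples of $w_{\min}$, the expectation rises by at most $p\mu w_{\min}$. The long-run holding cost is at most $H(S')$, since any initial excess is eventually consumed. Lemma 1 and (2) complete the proof. ∎

## 3. A LOWER BOUND THEOREM FOR ARBITRARY STRATEGIES

Fix a strategy $\pi$ of finite cost. Its time averages need not converge. We therefore write $\langle f\rangle$ for the limit of $\tau^{-1}\int_0^\tau f(t)\,dt$ along a fixed ultrafilter with $\tau\to\infty$. This average is linear and monotone, and for bounded $f$ it is unchanged by time shifts. Rates of occurrence are defined with the same limit.

An *event of item $i$* is an event $\mathsf E$ determined by the increments of $D_i$ in a bounded interval around a reference time. Write $\mathsf E(t)$ when the reference time is $t$. For large $t$ its probability $q$ does not depend on $t$. We say that $\pi$ *answers $\mathsf E$ within $w$ with reliability $\eta$* if
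$$\big\langle\Pr\big(\mathsf E(t)\text{ and }i\text{ is ordered in }(t,t+w]\big)\big\rangle\ge\eta q .$$

The strategy may select the occurrences it answers after observing all other items. The next theorem shows that, for fixed $\eta$, this freedom saves only a constant factor. It is the one place where independence across items is used.

**Theorem 3.** (Response Theorem) *Let $0<\eta\le1/2$, and consider any grid $\{\omega,2\omega,\dots,2^m\omega\}$. Suppose that, for each item $i$ and grid point $w$, $\pi$ answers some event of item $i$ of probability $q_{iw}\ge0$ within $w$ with reliability $\eta$. Then the profile $r_i(w)=\max_{w'\le w}q_{iw'}/w'$ satisfies*
$$\Phi(r)\lesssim\eta^{-4}C(\pi).$$

**Proof.** For each item, scan the grid upward. Select the pair $(i,w)$ if $q_{iw}/w$ is positive and is at least $9/\eta$ times the value of the last pair selected for $i$, if any. Call a selected pair $e=(i,w)$ a *type*, and put $w_e=w$ and $\lambda_e=q_{iw}/w$.

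Let $r'_i(w)$ be the sum of $\lambda_e$ over the types of item $i$ with $w_e\le w$. Then $r\le(9/\eta)r'$. By Lemma 2c it suffices to show that $\Phi(r')\lesssim\eta^{-3}C(\pi)$.

List the types in nondecreasing order of $w_e$. Let $\Lambda^e_j$ be the total rate of the types of item $j$ that precede $e$. For $e=(i,w)$, the selection rule gives
$$\Lambda_i^e\le\eta\lambda_e/8. \tag{5}$$

*Requests.* For each type $e$, tile the time axis by windows $(t,t+w_e]$ with an independent uniform offset. A window is a *request* if the type's event occurs at $t$ and an independent coin, of success probability $\zeta=1-\exp(-1)$, succeeds. The offsets and coins are independent of the demands and of $\pi$. Requests of type $e$ have rate $\zeta\lambda_e$.

Given a window $I$ of type $e=(i,w)$, let $U_I$ be the set of items $j\ne i$ that have a request of an earlier type meeting $I$. Before the coins are tossed, item $j$ has in expectation at most $2w\Lambda^e_j$ candidates for such requests. By Jensen's inequality,
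$$\Pr(j\notin U_I)\ge\exp(-2w\Lambda^e_j).$$
These membership events are independent of each other and of the demands and coins of item $i$. Hence $K(i\mid U_I)$ is stochastically at least
$$T_e=K\big(i\mid R(2w\Lambda^e)\setminus\{i\}\big).$$
Choose $z_e\ge0$ with $\Pr(T_e<z_e)\le\eta/2\le\Pr(T_e\le z_e)$.

*Charging the orders.* Call a request $I$ of type $e=(i,w)$ *good* if

1. item $i$ is ordered in $I$;
2. no request of an earlier type of item $i$ meets $I$;
3. $K(i\mid U_I)\ge z_e$.

Requests with property 1 have rate at least $\zeta\eta\lambda_e$. A shorter window meets at most two windows of type $e$, so by (5) the requests violating property 2 have rate at most $\zeta\eta\lambda_e/4$. Those violating property 3 have rate at most $\zeta\eta\lambda_e/2$. Good requests therefore have rate at least $\eta\lambda_e/8$.

Assign each good request to the first order of its item in its window. The requests assigned to one epoch all meet each other. By property 2 they belong to distinct items. Add these items in the order of their types. When the item of request $I$ is added, its predecessors lie in $U_I$, so its marginal cost is at least $z_e$. It follows that
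$$C(\pi)\ge\frac\eta8\sum_e\lambda_ez_e. \tag{6}$$

*From quantiles to means.* For $e=(i,w)$ and $c\ge1$, put
$$a_e(c)=EK\big(i\mid R(cw\Lambda^e)\setminus\{i\}\big).$$
A union of $M+1$ independent copies of $R(x)$ is distributed as $R((M+1)x)$. By submodularity, $a_e(2M+2)$ is thus at most the expected minimum of $M+1$ independent copies of $T_e$. This minimum never exceeds the first copy. It is also at most $z_e$ unless all the other $M$ copies exceed $z_e$. Hence
$$a_e(2M+2)\le z_e+(1-\eta/2)^Ma_e(2). \tag{7}$$

Adding the types one at a time in the definition of $A$ gives
$$\frac{A(cr')}{c}=\sum_{e=(i,w)}\exp(-cw\Lambda_i^e)\,\frac{1-\exp(-cw\lambda_e)}{cw}\;a_e(c).$$
The coefficient of $a_e(c)$ is at most $\lambda_e$. For $c=2$ it is at least $\lambda_e/3$, because $w\lambda_e\le1$ and $w\Lambda^e_i\le1/16$. Lemma 2 now yields
$$\sum_e\lambda_ea_e(2)\le3\Phi(r'),\qquad \sum_e\lambda_ea_e(2M+2)\ge\frac{\Phi(r')}{6(M+1)} .$$
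Take $M=\lceil100/\eta^2\rceil$, so that $3(1-\eta/2)^M\le1/(12(M+1))$. Then (7) gives $\sum_e\lambda_ez_e\ge\Phi(r')/(12(M+1))$. Combining this with (6) proves the theorem. ∎

We next build a profile that pays for the events which $\pi$ answers. Surges that escape this profile must then show up in the inventory costs of $\pi$.

**Theorem 4.** (Lower Bound Theorem) *For every strategy $\pi$ of finite cost there is a plan of value $\lesssim C(\pi)$. In particular, $V^*\lesssim C^*$.*

**Proof.** Put
$$\eta_k=\frac1{4k(k+1)},\qquad \varepsilon_k=k^{-10},\qquad c_2=\min_{k\ge1}\frac{\varepsilon_k}4\,2^{(k-1)/4}.$$
Note that $\sum_k\eta_k=1/4$ and $0<c_2\le1/4$.

*The profile.* For each item $i$, each $w\in\mathcal W$ and each $k\le|\mathcal W|$, consider the events answered within $\varepsilon_kw$ with reliability $\eta_k$. Choose one whose probability $q^k_i(w)$ is at least half the supremum. No event of probability above $2q^k_i(w)$ is answered in this way.

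Let $r^k_i(w)=\max_{w'\le w}q_i^k(w')/w'$. On the grid $\varepsilon_k\mathcal W$, the profile of Theorem 3 takes the value $r^k(w)/\varepsilon_k$ at $\varepsilon_kw$. Its cost is $\Phi(r^k)/\varepsilon_k$. Therefore
$$\Phi(r^k)\lesssim\varepsilon_k\eta_k^{-4}C(\pi)\lesssim k^{-2}C(\pi).$$
By Lemma 2c, the profile $r=(3/c_2)\sum_kr^k$ has $\Phi(r)\lesssim C(\pi)$.

*The inventory levels.* Fix an item and omit its index. Put
$$g=\big\langle E[H(y(t))+B(y(t))]\big\rangle+\delta/n,\qquad G(b)=\langle\Pr(y(t)\le b)\rangle .$$
The sum of $g$ over the items is at most $2C(\pi)$. Choose $S$ with $H(S)=4g$. Markov's inequality gives $G(S)\ge3/4$. Let
$$b_P=\inf\{b:G(b)\ge c_2P/2\}.$$
These numbers are finite, at most $S$, and nondecreasing in $P$.

For $x>0$, put $\beta_P=B(b_P+x)$ and $\beta_{1/4}=0$. Then
$$B(y)\ge\sum_{P\in\mathcal P}(\beta_P-\beta_{2P})\mathbf 1\{y\le b_P+x\}.$$
Averaging gives $g\ge(c_2/4)\sum_PP\beta_P$. Letting $x\downarrow0$, we obtain
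$$H(S)+\sum_PP\,B(b_P)\lesssim g .$$

Now fix $P$ and a $P$-surge $(w_k,u_k)_{k\le l}$ that escapes $r$. Put $W=S-b_P$. It remains to show that the size of the surge is $\lesssim W$, since a dilation by an absolute constant then produces a plan.

*Claim. Let $J\subseteq\{1,\dots,l\}$. For $k\in J$, let $z_k\ge0$ and $\rho_k=\Pr(D(\varepsilon_kw_k)\ge z_k)$. If*
$$\prod_{j\in J,\ j\le k}\rho_j\ge c_2Q_k\qquad\text{for all }k\in J, \tag{8}$$
*then $\sum_{k\in J}z_k\le W$.*

We may assume $J\ne\emptyset$. Starting at time $t$, lay out consecutive windows of lengths $\varepsilon_kw_k$, $k\in J$. Let $\mathsf E_k$ be the event that window $j$ has demand at least $z_j$ for every $j\in J$ with $j\le k$.

By (8), $\Pr(\mathsf E_k)$ is positive and at least $c_2w_kr(w_k)\ge3q^k(w_k)$. Take the start of window $k$ as the reference time. Then $\mathsf E_k$ is not answered within $\varepsilon_kw_k$ with reliability $\eta_k$.

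Put $\rho=\prod_{k\in J}\rho_k$. Demands in later windows are independent of everything up to the end of window $k$. So the average probability that all the demands reach their targets and the item is ordered in window $k$ is at most $\eta_k\rho$. The average probability that all the demands reach their targets and $y(t)\le S$ is at least $3\rho/4$.

Subtracting, the position at the end of the last window is at most $S-\sum_Jz_k$ with average probability at least $\rho/2$. By (8), $\rho\ge c_2P$. Hence $b_P\le S-\sum_Jz_k$, which proves the claim.

*Shortening the steps.* Apply the claim with $J=\{1\}$ and $z_1$ a median of $D(w_1)$. It gives $\Pr(D(w_1)\le W)\ge1/2$. Let $\varphi$ be the Laplace exponent of $D$. By (B2),
$$w_1\varphi(x)\le1+xW\qquad(x\ge0).$$

Write $d_k=d(w_k,u_k)$, and call step $k$ *large* if $d_k>2^{-k/2}W$. The other steps have total size at most $3W$. For a large step,
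$$2w_k\varphi(1/d_k)\le2^{2-k}(1+2^{k/2}),$$
which is at most $\varepsilon_k/8$ once $k$ exceeds an absolute constant $k_0$. Put $c_3=\max(48,2k_0^{10})$ and $z_k=d_k/c_3$. Then every large step satisfies
$$\rho_k=\Pr\big(D(\varepsilon_kw_k)\ge z_k\big)\ge\varepsilon_ku_k/4\ge u_k^{13}. \tag{9}$$
For $k>k_0$, the first inequality is Lemma B2 with $v=2w_k$ and $\varepsilon=\varepsilon_k/2$. For $k\le k_0$, split an interval of length $2w_k$ into $2k^{10}$ equal parts and use a union bound. The second inequality follows from $u_k\le2^{-k/2}$ and $4k^{10}\le2^{6k}$.

*Grouping the steps.* Distribute the large steps, in order, among 52 groups. As in list scheduling, put each step in a group whose current product of $\rho$-values is largest. By (9), that product is at least $(u_1\cdots u_{k-1})^{1/4}$ just before step $k$ is placed. Just afterward it is at least
$$\frac{\varepsilon_k}4u_k(u_1\cdots u_{k-1})^{1/4}=\frac{\varepsilon_k}4\,Q_k\,(u_1\cdots u_{k-1})^{-1/4}\ge c_2Q_k .$$
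Every group thus satisfies (8). By the claim, the surge has size at most $(3+52c_3)W$. ∎

**Proof of Theorem 1.** Periodic ordering has finite cost, so $0<C^*<\infty$. Apply Theorem 4 to a strategy of cost at most $2C^*$, and apply Theorem 2 to the resulting plan. Finally, $\delta\le C^*$ by (1). ∎

## 4. A CONVEX RELAXATION: AN ALGORITHM AND A COST ALLOCATION

Problem SJP is not convex, but it has a convex relaxation with a constant gap.

Let $\mathcal E$ be the set of pairs $e=(i,\lambda)$, where $\lambda$ is a power of two in $[P_{\min}/w_{\max},1/w_{\min}]$. Write $\mathbf 1_i$ for the $i$th unit vector. For $w\in\mathcal W$, the function
$$K_w(U)=\frac1wF\Big(w\sum_{(i,\lambda)\in U}\lambda\mathbf 1_i\Big),\qquad U\subseteq\mathcal E,$$
is monotone and submodular by Lemma 2a. Let
$$\mathbf K_w=\Big\{\mathbf k\ge0:\sum_{e\in U}k_e\le K_w(U)\text{ for all }U\subseteq\mathcal E\Big\}$$
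be its polymatroid. We use the following result of Edmonds (1970). The successive marginal values of $K_w$ along any ordering form a vector in $\mathbf K_w$. For $x\ge0$, this vector maximizes $\mathbf k\cdot x$ if the ordering lists $x$ in nonincreasing order.

The variable $x_{ew}\in[0,1]$ is the extent to which pair $e$ is assigned to interval $w$. For step $k$ of a $P$-surge, let $\lambda_k$ be the smallest power of two exceeding $Q_k/w_k$. Define
$$M_{iP}(x)=\max_{P\text{-surges}}\ \sum_kd_i(w_k,u_k)\Big(1-\sum_{w\le w_k}x_{(i,\lambda_k),w}\Big).$$

**Problem RSJP**
$$c^*=\min_{x,S}\ \sum_{w\in\mathcal W}\max_{\mathbf k\in\mathbf K_w}\sum_ek_ex_{ew}+\sum_i\Big[H_i(S_i)+\sum_PP\,B_i\big(S_i-M_{iP}(x)\big)\Big].$$

The objective is convex, because $M_{iP}$ is convex and $B_i$ is convex and nonincreasing.

**RP: Rounding Procedure**

*Step 1.* For each $e$, let $w_e$ be the smallest $w$ with $\sum_{w'\le w}x_{ew'}\ge1/2$. Discard $e$ if there is none.

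*Step 2.* Let $r_i(w)$ be the sum of $\lambda$ over the remaining pairs $e=(i,\lambda)$ with $w_e\le w$.

*Step 3.* Put $b_{iP}=S_i-M_{iP}(x)$, and dilate $S_i$ and $b_{iP}$ by 2.

**Lemma 4.** *We have $c^*\le12V^*$. Procedure RP turns a solution of RSJP of value $c$ into a plan of value at most $6c$.*

**Proof.** Given a plan, set $x_{(i,\lambda),w}=1$ at the smallest $w$ with $2r_i(w)\ge\lambda$, if there is one. Set all other variables to zero. The first term of RSJP equals $\Phi(r')$ for a profile $r'\le4r$, so it is at most $12\Phi(r)$.

A step with nonzero coefficient in $M_{iP}(x)$ has $2r_i(w_k)<\lambda_k\le2Q_k/w_k$. These steps therefore form an escaping $P$-surge, and $M_{iP}(x)\le S_i-b_{iP}$. This proves the first assertion.

Now let $r$ be produced by RP. Every step of an escaping $P$-surge has $r_i(w_k)<\lambda_k$, so its coefficient in $M_{iP}(x)$ exceeds $1/2$. The surge has size at most $2M_{iP}(x)$. Step 3 thus gives a plan, and it multiplies the inventory terms by at most 4.

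List the remaining pairs in nondecreasing order of $w_e$. Let $k^w_e$ be the marginal value of $e$ for $K_w$ in this ordering. It is nonincreasing in $w$, because $\nabla F$ is nonincreasing. The first term of RSJP is therefore at least
$$\sum_e\sum_{w\le w_e}k_e^wx_{ew}\ge\frac12\sum_ek_e^{w_e}=\frac12A(r)\ge\frac16\Phi(r).\qquad∎$$

The algorithm solves RSJP approximately in its first stage. Its second stage applies RP and the construction of Theorem 2.

**Theorem 5.** *Suppose that $K(N)$, $1/c_0$ and all of $h_i^{\pm1}$, $p_i^{\pm1}$, $L_i$ and $E[D_i(1)^2]$ are at most $2^\ell$, for a given $\ell$. Suppose that subroutines return values of $K$, values and subgradients of $H_i$ and $B_i$, and quantiles of $D_i(t)$. Then a randomized algorithm finds a ladder policy of cost $\lesssim C^*$ with probability at least $1-\epsilon$. Its numbers of subroutine calls and elementary real operations are polynomial in $n$, $\ell$ and $\log(1/\epsilon)$.*

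**Proof.** Take $\delta=2^{-\ell}$, and put $\ell'=\ell+\log n$. We can satisfy (2) with $w_{\max}$, $1/w_{\min}$ and $1/P_{\min}$ all at most $2^{O(\ell')}$. For the last condition in (2), use the Cauchy–Schwarz inequality.

Both $M_{iP}(x)$ and the thresholds (3) are longest path problems of polynomial size. A state records the number of steps taken, the last interval, and the product of the $u$-values. That product is a power of two, and it is at least the square of the last weight.

The linear growth of $H_i$ and $B_i$ confines an optimal $S$ to $|S_i|\le2^{O(\ell')}$. On the resulting box the objective $f$ is at most $2^{O(\ell')}$.

Consider a point $z=(x,S)$ of the box. A coordinate of a maximizing vector in $\mathbf K_w$ has the form
$$k_e=K_w(\{e\})\;\frac{EK(i\mid R)}{K(\{i\})},$$
where $e=(i,\lambda)$ and $R$ is a random set that we can sample. The sampled ratio lies in $[0,1]$. By Hoeffding's inequality, polynomially many samples give, with the required confidence, estimates satisfying
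$$k_e-\frac{K_w(\{e\})}{2|\mathcal E|}\le\tilde k_e\le k_e .$$
The maximum over $\mathbf K_w$ is at least $x_{ew}K_w(\{e\})$ for each $e$, so the estimates lose at most half its value. Adding tangents to the inventory terms gives an affine function $a_z$ with $a_z\le f$ on the box and $a_z(z)\ge f(z)/2$.

Run the ellipsoid method (Grötschel, Lovász and Schrijver 1981). At a center $z$ inside the box, retain the half-space $a_z(\cdot)\le a_z(z)$. If $a_z$ is constant, stop, since then $f(z)\le2c^*$. At a center outside the box, cut with a violated bound.

Shrinking the box toward a minimizer by a factor $2^{-O(\ell')}$ gives a set on which $f\le c^*+\delta$. After polynomially many iterations the ellipsoid has smaller volume than this set. Some point of the set has then been cut off, so some center has $a_z(z)\le c^*+\delta$. The center with the least $a_z(z)$ has $f(z)\le2(c^*+\delta)$. Lemma 4 and Theorems 2 and 4 finish the proof. ∎

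**Corollary 1.** *There are vectors $\mathbf k^w\in\mathbf K_w$ such that replacing the first term of RSJP by $\sum_{e,w}k^w_ex_{ew}$ leaves its optimal value unchanged. The resulting program separates into $n$ single-item programs, and $c^*\lesssim C^*\lesssim c^*+\delta$.*

**Proof.** The objective is convex in $(x,S)$ and linear in the vectors $\mathbf k$, which range over compact convex sets. The minimax theorem gives the vectors $\mathbf k^w$. The inequalities follow from Lemma 4 and Theorems 2 and 4. ∎

## 5. A COMPARISON WITH SIMPLER POLICIES AND FIXED ALLOCATIONS

In a *$k$-level policy*, each item has an order-up-to level and at most $k$ rules. Each rule reviews the item periodically and orders up to the level if the deficit exceeds a nonnegative threshold. The review intervals and phases are arbitrary. Power-of-two policies and periodic $(s,S)$ policies have $k=1$.

**Example 1.** Let $J=k+1$, let $M$ be an integer that is large in terms of $k$, and let $n=M^{2J+1}$. Put $K(U)=\sqrt{n|U|}$, $h_i=p_i=1$ and $L_i=0$, with initial positions zero. Each item has $J$ classes of Poisson customers. Class $j$ arrives at rate $M^{-j}$ and demands $M^{2j}$ units.

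**Theorem 6.** *In Example 1, every $k$-level policy costs at least $a_kn^{1/(8k+12)}C^*$, where $a_k>0$ depends only on $k$.*

**Proof.** Consider ordering the outstanding class $j$ demands at each multiple of $M^{-j}$. By Jensen's inequality, the setups for each class cost at most $n$ per unit time. Its backlog costs $n/2$. Hence $C^*\le2Jn$.

Now fix a $k$-level policy $\pi$. For each item there is a class $j$ such that none of its review intervals lies in $[M^{-j-1/2},M^{-j+1/2})$. Call its rules *fast* or *slow* according to the side on which their intervals fall. Put
$$w=M^{-j-1/2},\qquad w'=M^{-j+1/2}/(8k)\ge w .$$
Let $\mathsf E(t)$ be the event that the item has exactly one customer in $(t-w'-w,\ t+2w+w']$, and that this customer is of class $j$ and arrives in $(t,t+w]$. Its probability $q$ is at least $M^{-j}w/2$.

For at least half of all $t$, no slow review falls in $(t-w',\ t+2w+w']$. Suppose that $\mathsf E(t)$ holds at such a $t$ and that the item is not ordered in $(t,t+2w]$. Every fast rule is checked in $(t-w'-w,t-w']$ and again in $(t+w,t+2w]$. So no order is placed in $(t-w',t]$ or in $(t+2w,t+2w+w']$. The positions in these two intervals differ by $M^{2j}$, and the two intervals together cost at least $M^{2j}w'$.

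If $\mathsf E$ is not answered within $2w$ with reliability $1/4$, such customers arrive at rate at least $q/(4w)$. Each instant is charged to at most two of them. The item then costs at least $M^{1/2}/(128k)$ per unit time. If this happens for half the items, the theorem follows.

Otherwise, a set $U$ of at least $n/(2J)$ items share the same $j$ and have their events answered. Since $|U|q\ge1$, Theorem 3 on the one-point grid $\{2w\}$ gives
$$C(\pi)\gtrsim\frac{\sqrt{n|U|q}}{w}\gtrsim\frac{nM^{1/4}}{\sqrt J}.$$
Finally, $M^{1/4}=n^{1/(8k+12)}$. ∎

**Remark.** The same example defeats every fixed allocation of the setup cost. Suppose that item $i$ is charged $k_i$ per order, with $\sum_ik_i\le K(N)=n$. Ordering after every customer then costs at most $2n/M$ in total, so the allocation bound is at most this amount.

On the other hand, $C^*\gtrsim n$. To see this, consider the event that a class 1 customer arrives in the middle third of a window of length $3/M$. Its probability is at least $M^{-2}/2$. If it is not answered within the window with reliability $1/2$, the argument for (1) shows that the item costs at least $1/12$ per unit time. If it is so answered for half the items, Theorem 3 gives a cost $\gtrsim n$.

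Two questions remain open. We do not know whether $\gamma$ can be brought down to a number of practical size. Nor do we settle the case of demands that are dependent across items. Theorem 2 holds in that case, but our proof of Theorem 3 does not.

## APPENDIX A

### The Cost of a Profile: Proof of Lemma 2

a. We have $\partial_iF(x)=EK(i\mid R(x))$, which is nonnegative and nonincreasing in $x$. Thus $F$ is subadditive and concave in nonnegative directions. Take $R=R(x)$ independent of $U$. Since $K(U)\le K(R)+\sum_{i\in U}K(i\mid R)$,
$$EK(U)\le F(x)+x\cdot\nabla F(x)\le2F(x).$$

b. Subadditivity gives $A\le\Phi$. Regrouping terms gives
$$A(r)=\sum_{w<w_{\max}}\frac1w\Big[F(wr(w))-\tfrac12F(2wr(w))\Big]+\frac{F(w_{\max}r(w_{\max}))}{w_{\max}}. \tag{A1}$$
The gradient of $F(x)-F(2x)/2$ is $\nabla F(x)-\nabla F(2x)\ge0$. Hence $A$ is nondecreasing.

Fix $w$, and put $x=wr(w/2)$ and $z=wr(w)-x$. Since $\nabla F$ is nonincreasing,
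$$F(z)+F(2x+z)\le2F(x+z),$$
$$F(2x+2z)-F(2x+z)\le F(x+z)-F(x).$$
Adding these inequalities gives
$$F(z)\le\big[2F(x+z)-F(2x+2z)\big]+\big[F(x+z)-F(x)\big].$$
Divide by $w$ and sum over the grid. The first brackets contribute at most $2A(r)$, by (A1). The second brackets contribute $A(r)$.

c. The first two assertions are inherited from $F$. If $r'\le cr$, then
$$\Phi(r')\le3A(r')\le3A(cr)\le3\Phi(cr)\le3c\,\Phi(r).\qquad∎$$

## APPENDIX B

### Demand over Short Intervals

Let $D$ have drift $b$ and Lévy measure $\nu$. Then $Ee^{-xD(v)}=e^{-v\varphi(x)}$, where
$$\varphi(x)=bx+\int(1-e^{-xs})\,\nu(ds).$$
Markov's inequality applied to $1-e^{-D(v)/y}$ gives
$$\Pr(D(v)\ge y)\le2v\varphi(1/y),\qquad y>0. \tag{B1}$$
If $\Pr(D(v)\le\Delta)\ge1/2$, then $Ee^{-xD(v)}\ge e^{-x\Delta}/2$. In that case
$$v\varphi(x)\le1+x\Delta,\qquad x\ge0. \tag{B2}$$

**Lemma B1.** *If $w_{j+1}\le w_j/2$ for all $j$, then $\sum_jd(w_j,\sigma_j)\le10\,d(w_1,1/8)$.*

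**Proof.** Put $\Delta=d(w_1,1/8)$. Each of the first six terms is at most $\Delta$. If $j\ge7$ and $y=d(w_j,\sigma_j)>0$, then (B1) and (B2) give
$$2^{-(j+1)/2}\le\sigma_j\le2^{2-j}(1+\Delta/y).$$
Hence $y\le2^{-(j-7)/2}\Delta$. These bounds sum to less than $4\Delta$. ∎

**Lemma B2.** *Let $y>0$ and $0<\varepsilon\le1/2$, and suppose that $v\varphi(1/y)\le\varepsilon/4$. Then*
$$\Pr\big(D(\varepsilon v)\ge y/48\big)\ge\frac\varepsilon2\Pr\big(D(v)\ge y\big).$$

**Proof.** Put $u=\Pr(D(v)\ge y)$, and assume $u>0$. Suppose that a jump larger than $y/48$ occurs by time $v$ with probability at least $u/2$. Then one occurs by time $\varepsilon v$ with probability at least $\varepsilon u/2$, and we are done.

Otherwise, let $D'$ be the process without these jumps, so that $\Pr(D'(v)\ge y)\ge u/2$. Put $\psi(\theta)=\log Ee^{\theta D'(v)}$. Since $s/y\le2(1-e^{-s/y})$ for $s\le y$,
$$\psi'(0)=ED'(v)\le2yv\varphi(1/y)\le\varepsilon y/2 .$$
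In particular $D'$ is not deterministic, so $\psi'$ is unbounded. Choose $\theta>0$ with $\varepsilon\psi'(\theta)=y/6$.

The Cauchy–Schwarz inequality gives $\psi'(\theta/2)^2\le\psi'(0)\psi'(\theta)\le y^2/12$. Hence $\psi(\theta/2)\le\theta y/4$, and Chernoff's bound yields
$$u/2\le e^{-\theta y/2+\psi(\theta/2)}\le e^{-\theta y/4}.$$

Now tilt the law of $D'(\varepsilon v)$ by the density $e^{\theta D'(\varepsilon v)-\varepsilon\psi(\theta)}$. Under the tilted law, its mean is $y/6$ and its variance is $\varepsilon\psi''(\theta)\le(y/48)(y/6)$. By Chebyshev's inequality, it lies in $[y/12,y/4]$ with tilted probability at least $1/2$. Undoing the tilt gives
$$\Pr\big(D'(\varepsilon v)\ge y/12\big)\ge\tfrac12e^{-\theta y/4}\ge u/4\ge\varepsilon u/2.\qquad∎$$
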